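# A Near-Linear Algorithm for Layer Potentials on Arbitrarily Close Analytic Boundaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fast methods for layer potentials either treat the panels near each target one at a time, or refine the boundary until its panels are no larger than its gaps. When many sheets lie close together, both approaches can take time quadratic in the number of panels needed to describe the data. We give an algorithm whose cost does not depend on the gaps.

Let a closed hypersurface in $\mathbb R^d$ and a density on it be uniformly analytic on $N$ patches, each intersecting boundedly many others, all of size comparable to its own. We evaluate the potential at $M$ arbitrary targets to precision $\varepsilon$ in $O(n\log n\,(\log n+\log^{2d-1}(1/\varepsilon)))$ operations, where $n=N+M$. Operations are counted in exact arithmetic, with access to the patch maps and to Taylor coefficients of the kernel. The result covers homogeneous elliptic operators with constant coefficients, including the Laplace, Stokes and isotropic elastostatic kernels.

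In the plane, a near-linear bound also holds for uniformly analytic panels with disjoint interiors, allowing corners, junctions and jumps of the density. For double layer kernels the targets must then keep a relative distance $\varepsilon$ from the endpoints. Allowing crossing panels in the plane, or free edges in three dimensions, makes the problem at least as hard as Hopcroft's incidence problem on integer inputs.

## 1. Introduction

Boundary integral methods reduce an elliptic boundary value problem to the repeated evaluation of layer potentials
$$u(x)=\int_\Gamma K(x-y)\,\sigma(y)\,dS(y).\tag{1}$$
If $G$ is the fundamental solution of the Laplace equation, the single layer potential has $K=G$, and the double layer potential is a sum of such integrals with $K=\partial_jG$. One would like the work to be governed by the number of panels needed to describe $\Gamma$ and $\sigma$, as the work of the Fast Multipole Method (FMM) [10] is governed by the number of charges. The known cost bounds for (1) also depend on how closely different parts of $\Gamma$ approach one another.

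Quadrature by Expansion (QBX) [14, 6] evaluates (1) through Taylor expansions centered off the boundary. In its global form, each expansion represents all of $\Gamma$ on a ball free of sources, so panels must be refined to the width of the nearest gap [16]. Wala and Klöckner [20] coupled global QBX to an FMM with proved error bounds, and later extended this to three dimensions [21, 22]. Their cost is linear in the size of the *refined* discretization, under assumptions on the tree and provided that the mean number $M_C$ of sources near a center is bounded. They leave open how to bound $M_C$ for curves that fold back on themselves.

Local schemes avoid this refinement by correcting a point FMM near each target. Examples are product integration [11], local QBX [17] and locally corrected quadrature [9]. Their cost is at least the number of nearby panel–target pairs, which can be $NM$. Kernel splitting methods likewise integrate over each nearby patch [13], or take a cutoff small enough that the closest boundary point is unique [7]. A superlinear near field also arises from meshes stretched along edges. Graham, Grasedyck, Hackbusch and Sauter [8] compress it, for a model problem, by integrating in the direction of stretching. We know of no earlier near-linear bound for general closely spaced boundaries.

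This paper shows that the near field can itself be summed quickly, provided the sheets do not cross. We work in exact arithmetic, with the kernels of Section 3.1.

- Theorem 9 gives an error bound and a near-linear cost bound for non-crossing, uniformly analytic patches carrying compactly supported densities. Nothing is assumed about their sizes, their distances, or how many lie near a target.
- Theorem 11 applies this to closed analytic hypersurfaces with analytic densities, in every dimension. Its conditions on the mesh concern only patches that actually intersect.
- Theorem 12 treats planar analytic panels with disjoint interiors. For double layer kernels, it excludes targets within relative distance $\varepsilon$ of an endpoint.
- Theorem 13 shows that extending Theorem 12 to crossing segments, or to disjoint squares in space, would give a near-linear algorithm for Hopcroft's problem with polynomially bounded integer inputs.

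Several ingredients come from earlier work. Barnett [2] analyzed planar expansions by continuing the potential across the boundary. Partitions of unity with trigonometric interpolation are used as in [3, 23]. Sorting non-crossing graphs and searching among them is the slab method of point location [5]. Semi-separated pair decompositions were introduced by Varadarajan [19], and we follow a construction of Abam and Har-Peled [1]. The new step is to sum the analytic continuations of many sheets in their sorted order, at all scales at once.

## 2. Overview and Motivation

### 2.1 The Cost of Narrow Gaps

The test geometry of [20] shows what is at stake. It is the $k$-armed starfish
$$\gamma(t)=(1+0.8\sin t)\,\big(\cos(t/k),\ \sin(t/k)\big),\qquad 0\le t\le 2\pi k .$$
Its speed is comparable to $v(t)=|\cos t|+1/k$, and $\gamma''$ is bounded on the strip $|\mathrm{Im}\,t|\le1$ uniformly in $k$. So $\gamma'$ is nearly constant on a complex disk of radius proportional to $v(t)$. By the inverse function theorem, a parameter interval of comparable length is an analytic graph with bounds independent of $k$. The curve is therefore described by $O(\int dt/v)=O(k\log k)$ panels.

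A source-free disk touching the flank of an arm has radius $O(1/k)$, and the flanks have total length of order $k$. Global QBX thus needs on the order of $k^2$ panels. Indeed, [20] reports 255,255 nodes for $k=35$ and 789,360 nodes for $k=65$.

Local corrections have the same cost. With panels of length $h\ge1/k$ on the flanks, there are about $k/h$ panels, each near about $kh$ others. In contrast, Theorem 12 handles $O(k\log k)$ targets in $k$ operations, up to powers of $\log k$ and $\log(1/\varepsilon)$.

### 2.2 Summing the Near Field

Consider a ball crossed by many sheets, each much larger than the ball. The potential of the $j$-th sheet *alone* continues analytically across that sheet from either side. Throughout the ball it is therefore close to one polynomial $T_j^+$ above the sheet and to another polynomial $T_j^-$ below it. The other sheets do not obstruct these expansions.

Sheets that do not cross can be numbered from bottom to top. Between sheets $i$ and $i+1$, the total potential is approximately
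$$\sum_jT_j^-+\sum_{j\le i}\,(T_j^+-T_j^-).$$
One pass of prefix sums produces the expansions for all the gaps, and a target finds its gap by binary search. It remains to prove uniform estimates (Section 3) and to organize patches of widely different sizes into such groups (Section 4).

## 3. Analysis of Expansions for a Single Patch

### 3.1 Analytical Preliminaries

Let $d\ge2$. Let $L=P(\partial)$, where $P$ is a homogeneous polynomial of degree $m\ge2$ with no real zero except the origin. Then $L$ has a fundamental solution $G=G_0+Q\log|x|$ [12, Theorem 7.1.20]. Here $G_0$ is homogeneous of degree $m-d$, and $Q$ is a homogeneous polynomial of degree $m-d$, zero if $m<d$. By ellipticity, $G$ is real analytic away from the origin.

We fix a kernel
$$K=\partial^\alpha G,\qquad |\alpha|\le m-1,\qquad \beta=m-d-|\alpha| .$$
Taking $L=\Delta$ gives the Laplace potentials. The Stokes and isotropic elastostatic kernels are combinations of second and third derivatives of $G$ for $L=\Delta^2$.

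The kernel obeys the scaling law
$$K(hx)=h^\beta\big(K(x)+\partial^\alpha Q(x)\log h\big).\tag{2}$$
Put $\kappa(r)=r^\beta$ if $\partial^\alpha Q=0$, and $\kappa(r)=r^\beta(1+|\log r|)$ otherwise. The values of $\kappa$ at comparable arguments are comparable. By (2) and compactness of the unit sphere, there is $\theta\in(0,1/2]$ such that $K$ extends holomorphically around each real $x\ne0$, with
$$|K(z)|\le C\kappa(|x|)\qquad(z\in\mathbb C^d,\ |z-x|\le\theta|x|).\tag{3}$$

Suppose $F$ is holomorphic and bounded by $B$ on a complex ball of radius $r$ about $x_*$. Cauchy's estimate on complex lines bounds its homogeneous Taylor term of degree $j$:
$$|F_j(z)|\le B\,(|z-x_*|/r)^j\qquad(z\in\mathbb C^d).\tag{4}$$

We use the following quantitative form of the linear Cauchy–Kovalevskaya theorem [12, Section 9.4].

**Proposition 1.** *Let $F$ and the $a_{\gamma j}$ be bounded holomorphic functions on a complex ball of radius $r$ about a point of $\{t=0\}$, with $|a_{\gamma j}|\le B_0$. The equation*
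$$\partial_t^mJ=\sum_{|\gamma|+j\le m,\ j<m}a_{\gamma j}\,\partial_s^\gamma\partial_t^jJ+F$$
*with zero Cauchy data has a holomorphic solution on a concentric ball of radius $r'$, where $|J|\le C'\sup|F|$. The constants $r'$ and $C'$ depend only on $r$, $B_0$, $m$ and $d$.*

Fix $a\in(0,1]$ and $\Lambda\ge1$. Let $\Omega\subset\mathbb C^{d-1}$ be the set of points at distance less than $a$ from $[-3,3]^{d-1}$. From now on, constants depend only on $L$, $K$, $a$ and $\Lambda$ unless stated otherwise.

**Definition 1 (Patch).** A *patch* with center $c$, size $h$ and direction $d$ is the image $\Sigma$ of
$$y(s)=c+h\,(s,g(s)),\qquad s\in[-3,3]^{d-1}.$$
Here $g$ is holomorphic on $\Omega$, real at real points, and satisfies $g(0)=0$ and $|\nabla g|\le\Lambda$ on $\Omega$. Patches with directions $1,\dots,d-1$ are obtained by permuting coordinates. The *base* of a patch is its projection along its direction.

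In the analysis of a single patch we take its direction to be $d$. We write $x=(x',x_d)$ and $s(x)=(x'-c')/h$. The patch lies within distance $Rh$ of $c$, where $R=3\sqrt d\,(1+\Lambda)$. Define
$$\varrho(x)=h+|x-c|,\qquad w(x)=h^{d-1}\kappa(\varrho(x)).$$
The weight $w(x)$ is the natural size at $x$ of the potential of a unit density on the patch. For $\lambda\in\{1,3\}$, let
$$V_\lambda[f](x)=h^{d-1}\int_{[-\lambda,\lambda]^{d-1}}K(x-y(s))\,f(s)\,ds .$$

**Definition 2 (Density).** A *density* on a patch is a $C^1$ function $\mu$ supported in $[-1,1]^{d-1}$. Its potential is $u=V_1[\mu]=V_3[\mu]$. It is presented to the algorithm by a trigonometric polynomial $\tilde\mu$ of period 6 and degree at most $p$ in each variable, where $p\ge1$. We put
$$A=\|\tilde\mu\|_\infty,\qquad \delta=\|\mu-\tilde\mu\|_{C^1([-3,3]^{d-1})} .$$

Bounding each Fourier coefficient by $A$ shows that $|\tilde\mu|\le C^pA$ on $\Omega$.

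### 3.2 Continuation Across a Patch

**Lemma 2 (Continuation).** *There is a constant $r_0\in(0,1/2]$ with the following property. Let $f$ be holomorphic on $\Omega$ with $|f|\le B$, and let $s_0$ be real with $|s_0|_\infty\le5/2$. Then there are holomorphic functions $V^\pm$ on the complex ball $|z-y(s_0)|<r_0h$, bounded by $CBh^{d-1}\kappa(h)$, such that $V_3[f]=V^+$ at the real points of the ball above $\Sigma$ and $V_3[f]=V^-$ at those below.*

*Proof.* By (2) we may take $c=0$ and $h=1$. The logarithmic term in (2) only adds a polynomial in $x$, which satisfies the stated bound.

Let $U$ be defined like $V_3[f]$, with $G$ in place of $K$. For $x$ in a bounded set we have $|G(x-y(s))|\le C|x'-s|^{3/2-d}$. This is integrable in $s$, so $|U|\le CB$ there.

In the coordinates $(s,t)=(x',x_d-g(x'))$, near $y(s_0)$,
$$LU=f(s)\,\delta_0(t),\qquad L=b_0(s)\,\partial_t^m+L',\qquad b_0(s)=P(-\nabla g(s),1).$$
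Here $\delta_0$ is the Dirac mass. The operator $L'$ has order at most $m$, and order at most $m-1$ in $t$. Its coefficients are polynomials in the derivatives of $g$.

Ellipticity bounds $|b_0(s_0)|$ from below. By Cauchy's estimates, $1/b_0$ and the coefficients of $L'$ are bounded by constants on a complex ball of fixed radius about $s_0$. Subtracting $t^{m-1}f/((m-1)!\,b_0)$ and applying Proposition 1, we obtain a function $J$ with
$$LJ=0,\qquad \partial_t^jJ(s,0)=0\quad(j\le m-2),\qquad \partial_t^{m-1}J(s,0)=f(s)/b_0(s).$$
It is holomorphic and bounded by $CB$ on a complex ball of fixed radius.

Let $H$ be the indicator function of $\{t>0\}$. The Cauchy data give $L(HJ)=f(s)\delta_0(t)$. Hence $W=U-HJ$ satisfies $LW=0$ and $|W|\le CB$ on a real ball of fixed radius about $y(s_0)$.

Let $\zeta$ be a fixed smooth cutoff supported in this ball and equal to 1 on the ball of half the radius. Then $\zeta W=G*L(\zeta W)$. The distribution $L(\zeta W)$ has order at most $m$ and norm at most $CB$, and it vanishes on the smaller ball. By (3) for the kernel $G$, the function $W$ extends holomorphically, with bound $CB$, to a complex ball of fixed radius.

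Finally, set $V^-=\partial^\alpha W$ and $V^+=\partial^\alpha(W+J)$, and apply Cauchy's estimates on a smaller ball. ∎

**Lemma 3 (Perturbing the density).** *Let $f\in C^1([-3,3]^{d-1})$. If $x\notin\Sigma$, $|s(x)|_\infty\le5/2$ and $|x-y(s(x))|<r_0h$, then $|V_3[f](x)|\le C\|f\|_{C^1}\,w(x)$.*

*Proof.* As before, take $c=0$ and $h=1$. Write $f=f(x')+(f-f(x'))$. Lemma 2 bounds the potential of the constant term. Since $|K(x-y(s))|\le C|x'-s|^{1-d}$, the integrand for the other term is at most $C\|f\|_{C^1}|x'-s|^{2-d}$. This is integrable on bounded subsets of $\mathbb R^{d-1}$. ∎

The second integral in this proof is continuous in $x$, by uniform integrability. So $u$ has a limit from each side of $\Sigma$.

### 3.3 Error Estimates for Local and Multipole Expansions

Set $\tau=r_0/8$. Let $\tilde V_\lambda$ be the approximation to $V_\lambda[\tilde\mu]$ given by the tensor Gauss rule with $p_{\rm quad}$ nodes per variable.

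**Lemma 4 (Quadrature).** *There is a constant $b>0$ with the following property. Let the real point $x_*$ be at distance at least $\tau h/(1+\Lambda)$ from $y([-\lambda,\lambda]^{d-1})$, and let $f$ be continuous. On the complex ball $|z-x_*|\le b\varrho(x_*)$, the functions $V_\lambda[f]$ and $\tilde V_\lambda$ are holomorphic, and*
$$|V_\lambda[f]|\le C\|f\|_\infty\, w(x_*),\qquad |V_\lambda[\tilde\mu]-\tilde V_\lambda|\le C^pe^{-b\,p_{\rm quad}}A\,w(x_*).$$

*Proof.* For $s$ in the cube, $|x_*-y(s)|$ is at least $\tau h/(1+\Lambda)$ and differs from $|x_*-c|$ by at most $Rh$. It is therefore comparable to $\varrho(x_*)$.

If $\tilde s\in\mathbb C^{d-1}$ is within $b<a$ of $s$, then $z-y(\tilde s)$ is within $(2+\Lambda)b\varrho(x_*)$ of $x_*-y(s)$. For small $b$, (3) shows that $K(z-y(\tilde s))$ is holomorphic in $(z,\tilde s)$ and bounded by $C\kappa(\varrho(x_*))$. This gives the first estimate.

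Gauss quadrature converges geometrically for functions bounded on a fixed complex neighborhood of the interval [18, Chapter 19]. Applying this one variable at a time, and decreasing $b$, gives the second estimate. ∎

Fix $\varepsilon\in(0,1/2)$ and put $q=p+\lceil\log(1/\varepsilon)\rceil$. We use expansions of degree $p_{\exp}=C_1q$ and take $p_{\rm quad}=C_2q$. The integer constant $C_1$ is chosen sufficiently large first, and then $C_2$.

We say that $\Sigma$ is *split at* a point $x_0$ if
$$|s(x_0)|_\infty\le2\quad\text{and}\quad|x_0-y(s(x_0))|<\tau h .$$
We associate two polynomials $T^\pm$ of degree $p_{\exp}$ with $\Sigma$ and $x_0$.

- If $\Sigma$ is split at $x_0$, then $T^\pm$ is the Taylor polynomial of $\tilde V_3$ at $x_\pm=y(s(x_0))\pm\tau h\,e_d$. These are the QBX expansions of the patch on its two sides.
- Otherwise $T^+=T^-$ is the Taylor polynomial of $\tilde V_\lambda$ at $x_0$. Here $\lambda=3$ if $|s(x_0)|_\infty\le2$, and $\lambda=1$ if not.

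**Lemma 5 (Local expansions).** *There is a constant $\eta>0$ such that, whenever $x\notin\Sigma$ and $|x-x_0|<\eta\varrho(x_0)$,*
$$|u(x)-T^\pm(x)|\le C(\varepsilon A+\delta)\,w(x).$$
*In the split case, the whole ball $|x-x_0|<\eta\varrho(x_0)$ lies over the interior of the base, and the sign is $+$ above $\Sigma$ and $-$ below it.*

*Proof.* Suppose first that $\Sigma$ is not split at $x_0$. If $\lambda=1$, the distance from $x_0$ to $y([-1,1]^{d-1})$ exceeds $h$. If $\lambda=3$, the vertical distance from $x_0$ to $\Sigma$ is at least $\tau h$, so the distance is at least $\tau h/(1+\Lambda)$. In both cases Lemma 4 applies at $x_0$.

Take $\eta\le b/2$, so that $w(x)$ and $w(x_0)$ are comparable. Replacing $\mu$ by $\tilde\mu$ changes the potential by at most $C\delta w(x)$. By (4), truncating the Taylor series of $V_\lambda[\tilde\mu]$ costs $C2^{-p_{\exp}}Aw(x)$. Replacing its Taylor polynomial by that of $\tilde V_\lambda$ costs $C^pe^{-b\,p_{\rm quad}}Aw(x)$.

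Now suppose that $\Sigma$ is split at $x_0$. Then $\varrho(x_0)\le(2+R)h$, so for small $\eta$ we have $|x-x_0|\le\tau h/(1+\Lambda)$. It follows that
$$|s(x)|_\infty\le\tfrac52,\qquad |x-y(s(x))|\le2\tau h,\qquad |x-x_\pm|\le3\tau h .$$
The weights at $x$ and $x_\pm$ are comparable to $h^{d-1}\kappa(h)$. There are again three errors.

1. By Lemma 3, replacing $\mu$ by $\tilde\mu$ costs $C\delta w(x)$.
2. Apply Lemma 2 with $f=\tilde\mu$ and $s_0=s(x_0)$. Then $V_3[\tilde\mu](x)=V^\pm(x)$, with the sign determined by the side of $x$. The function $V^\pm$ is holomorphic within distance $7\tau h$ of $x_\pm$, and it has the same Taylor series at $x_\pm$ as $V_3[\tilde\mu]$. By (4), truncating that series costs $C^p2^{-p_{\exp}}Aw(x)$.
3. Lemma 4 applies at $x_\pm$. By (4), the Taylor polynomial of $V_3[\tilde\mu]-\tilde V_3$ at $x_\pm$ is bounded at $x$ by $C^{p+p_{\exp}}e^{-b\,p_{\rm quad}}Aw(x)$.

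In both cases, the choice of $C_1$ and then $C_2$ makes the truncation and quadrature errors at most $\varepsilon Aw(x)$. ∎

**Lemma 6 (Multipole expansions).** *Suppose $\Sigma$ lies within distance $r$ of $y_0$, and $|x-y_0|\ge2r/\theta$. In $\tilde V_1(x)$, replace $K(x-y)$ by its Taylor polynomial in $y$ of degree $p_{\exp}$ at $y_0$. The result differs from $u(x)$ by at most $C(\varepsilon A+\delta)w(x)$.*

*Proof.* We have $h\le r$ and $|x-y_0|\ge4r$. Hence $\varrho(x)$ is comparable to $|x-y_0|$, and Lemma 4 applies at $x$. It gives $|u(x)-\tilde V_1(x)|\le C(\varepsilon A+\delta)w(x)$.

The Gauss weights are positive, so the point sources in $\tilde V_1$ have total absolute strength at most $CAh^{d-1}$. By (3) and (4), truncation changes each kernel value by at most $C2^{-p_{\exp}}\kappa(|x-y_0|)$. ∎

## 4. The Algorithm

### 4.1 Input and Cost Model

**Definition 3 (Non-crossing patches).** A family of patches is *non-crossing* if the following holds for any two with the same direction. Over the intersection of the interiors of their bases, their heights agree either everywhere or nowhere.

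The input consists of $N$ non-crossing patches $\Sigma_k$, the polynomials $\tilde\mu_k$, and $M$ distinct targets. Quantities belonging to $\Sigma_k$ carry the subscript $k$. We put $n=N+M$, and from now on $u=\sum_ku_k$.

A target $x$ lying on a patch comes with a vector $v$ transversal to all patches through $x$. The value sought is then $\lim_{t\downarrow0}u(x+tv)$, and "above" and "below" refer to $x+tv$ for small $t>0$.

We count exact arithmetic operations, comparisons, and evaluations of elementary functions and of $g_k$ and $\nabla g_k$. Gauss rules are tabulated. We assume that the Taylor coefficients of $K$ up to degree $j$ at a given point cost $O(j^d)$ operations. For $L=\Delta$ and $L=\Delta^2$ this holds because the coefficients of $|x|^\gamma$ and $\log|x|$ satisfy recurrences of bounded length.

### 4.2 Interaction Blocks

Blocks of two kinds take the place of the interaction lists of an FMM.

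**Definition 4 (Blocks).** Let $I$ be a set of patches and $J$ a set of targets.

- $I\times J$ is a *local block* with center $x_0$ if $|x-x_0|<\eta\varrho_k(x_0)$ for all $k\in I$ and $x\in J$.
- $I\times J$ is a *multipole block* with center $y_0$ if, for some $r$, all patches in $I$ lie within distance $r$ of $y_0$, and all targets in $J$ are at distance at least $2r/\theta$ from $y_0$.

We build the blocks from a semi-separated pair decomposition. Decompositions of the following size are known [1]. We include a proof, in which the random radius of [1] is chosen deterministically.

**Proposition 7.** *Fix $D\ge1$ and $\omega\ge1$. Given $n$ distinct points in $\mathbb R^D$, one can list pairs $(X,Y)$ of disjoint subsets in $O(n\log n)$ operations, such that:*

1. *any two distinct points are separated, one in $X$ and one in $Y$, by exactly one pair;*
2. *$\operatorname{diam}X\le\operatorname{dist}(X,Y)/\omega$ for each pair;*
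3. *$\sum(|X|+|Y|)=O(n\log n)$.*

*The constants depend only on $D$ and $\omega$.*

*Proof.* For $n\ge2$ we divide the points into two parts, each containing a fixed fraction of them. We then cover the pairs between the parts with total size and cost $O(n)$. Recursion on the two parts proves the claim.

*Finding a cube.* Let $t=\lceil n/(4D)\rceil$. In each coordinate, use linear-time selection to find the interval between the $t$-th smallest and the $t$-th largest value. The product of these intervals contains more than $n/2$ points, so its longest side $r$ is positive.

Cover this box by $4^D$ cubes of side $r/4$. One of them, with center $z$, contains at least $n/(2\cdot4^D)$ points. The concentric cube of side $3r/4$ misses at least $t$ points, because it is shorter than $r$. Thus, for every $\rho\in I_0=[r/8,3r/8]$, the *inner* points $|x-z|_\infty\le\rho$ and the remaining *outer* points each form a fixed fraction.

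*Choosing the radius.* Given $I_j$, let $I_{j+1}$ be whichever of its second and fourth fifths contains fewer of the numbers $|x-z|_\infty$, counted with multiplicity. Stop at the first interval containing none, and let $\rho$ be its midpoint.

Let $j(x)$ be the first $j$ with $|x-z|_\infty\notin I_j$. Since $I_j$ contains at most $2^{-j}n$ of the numbers, $\sum_xj(x)\le2n$, and this step costs $O(n)$. Moreover, $\rho$ is at distance at least $|I_j|/5$ from the complement of $I_j$. So $x$ is at distance at least $5^{-j(x)}r/20$ from every point of the other part.

*Covering the pairs.* Subdivide the inner cube dyadically. Each cube $E$ receives the list $X$ of its inner points and a list $Z$ of outer points. At the root, $Z$ contains all outer points. Let $Y$ consist of those $y\in Z$ with $\operatorname{dist}(E,y)\ge\omega\operatorname{diam}E$. Output $(X,Y)$ if $Y$ is nonempty, and pass $Z\setminus Y$ to the children. Discard any cube for which $X$ or $Z$ is empty. Each inner–outer pair is covered once, and property 2 holds.

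At a retained cube other than the root, $|x-y|\le(2\omega+2)\operatorname{diam}E$ for all $x\in X$ and $y\in Z$. Therefore any point $x$, inner or outer, occurs on $O(1+j(x))$ levels, and in $O(1)$ cubes on each. The total size and cost are $O(n)$. ∎

**Lemma 8.** *In $O(n\log n)$ operations, the set of patch–target pairs can be partitioned into local and multipole blocks with $\sum(|I|+|J|)=O(n\log n)$.*

*Proof.* We encode the size of a patch as an extra coordinate. Number the patches by increasing size and put $t_k=(1+k/N)h_k$. Lift patch $k$ to $\hat c_k=(c_k,t_k)$ and target $x$ to $\hat x=(x,0)$. These $n$ points of $\mathbb R^{d+1}$ are distinct, and $|\hat c_k-\hat x|\le2\varrho_k(x)$.

Put $C_3=1+2R/\theta$, and apply Proposition 7 with $\omega>\max(2/\eta,\,3C_3)$. Each pair $(X,Y)$ gives two products $I\times J$. Empty products are ignored.

*Targets in $X$, patches in $Y$.* Choose $x_0\in J$. For all $x\in J$ and $k\in I$,
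$$|x-x_0|\le\operatorname{diam}X\le2\varrho_k(x_0)/\omega<\eta\varrho_k(x_0).$$
So this product is a local block.

*Patches in $X$, targets in $Y$.* Let $l\in I$ have the largest $t_l$. Put $\Delta_0=\max_{k\in I}|\hat c_k-\hat c_l|$ and $r=\Delta_0+Rt_l$. All patches in $I$ lie within distance $r$ of $c_l$. So $I$ and the targets with $|x-c_l|\ge2r/\theta$ form a multipole block.

If some target $x$ remains, then
$$\omega\Delta_0\le|\hat c_l-\hat x|\le t_l+2r/\theta\le C_3(t_l+\Delta_0).$$
This forces $\Delta_0\le t_l/2$. Hence $h_k\ge t_k/2\ge t_l/4$ for all $k\in I$, and the remaining targets lie within $(2R+1)t_l/\theta$ of $c_l$. A grid with cells of diameter less than $\eta t_l/4$ divides these targets into $O(1)$ groups. Each group forms a local block with $I$, centered at any of its targets.

These steps increase the total size by a constant factor and take time linear in it. ∎

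### 4.3 Formal Statement of the Algorithm

Initialize $\tilde u(x)=0$ at every target.

*Stage 1: Build blocks.* Compute the partition of Lemma 8.

*Stage 2: Process multipole blocks.* For each multipole block, sum the moments about $y_0$, up to degree $p_{\exp}$, of the point sources of $\tilde V_1$ for all its patches. Evaluate the resulting expansion at its targets and add the values to $\tilde u$.

*Stage 3: Form local expansions.* For each local block and each $k\in I$, form $T_k^\pm$ and write them in powers of $x-x_0$. Compute $T_0=\sum_{k\in I}T_k^-$.

*Stage 4: Sort and accumulate.* For each local block and each direction $i$, take the patches of direction $i$ that are split at $x_0$. Sort them as $k_1,k_2,\dots$ by increasing height over $x_0$. Compute the prefix sums
$$S_{i,j}=\sum_{l\le j}\big(T_{k_l}^+-T_{k_l}^-\big),\qquad S_{i,0}=0 .$$

*Stage 5: Evaluate.* For each local block, each $x\in J$ and each $i$, find by binary search the number $j_i$ of patches in the sorted list that lie below $x$. Add $T_0(x)+\sum_iS_{i,j_i}(x)$ to $\tilde u(x)$.

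### 4.4 Accuracy and Complexity

**Theorem 9.** *Let $K$ be as in Section 3.1, and let $N$ non-crossing patches with densities and $M$ targets be given as in Section 4.1. At every target, the algorithm returns a value with*
$$|u(x)-\tilde u(x)|\le C\sum_{k=1}^N(\varepsilon A_k+\delta_k)\,w_k(x).$$
*In the model of Section 4.1, its cost is*
$$O\big(n\log n\,(\log n+q^{2d-1})\big),\qquad n=N+M,\quad q=p+\lceil\log(1/\varepsilon)\rceil .$$
*The constants depend only on $L$, $K$, $a$ and $\Lambda$.*

*Proof.* Consider a target $x$ in a local block, and two patches of the same direction that are split at $x_0$. By Lemma 5, both $x$ and $x_0$ lie over the intersection of the interiors of their bases. This set is convex, and on it the difference of the two heights vanishes either identically or nowhere.

The order computed over $x_0$ is therefore valid over $x$ and all nearby points. The patches below $x$ form an initial segment of each sorted list, so the binary search is correct.

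It follows that Stage 5 adds exactly $\sum_{k\in I}T_k^\pm(x)$, with each sign as prescribed in Lemma 5. Stage 2 adds the sum of the approximations of Lemma 6. Every patch–target pair belongs to exactly one block, so the two lemmas give the error bound. For a target on a patch, apply Lemma 5 at $x+tv$ and let $t\downarrow0$.

For the cost, consider one block. Each patch has $O(q^{d-1})$ Gauss nodes. At each node, evaluating $\tilde\mu_k$ and forming moments or Taylor coefficients costs $O(q^d)$. Recentering a polynomial one variable at a time costs $O(q^{d+1})$, and $d+1\le2d-1$. This gives the following counts.

| Stage | Operations per block |
|---|---|
| 2 | $O(\lvert I\rvert\, q^{2d-1}+\lvert J\rvert\, q^d)$ |
| 3 | $O(\lvert I\rvert\, q^{2d-1})$ |
| 4 | $O(\lvert I\rvert\,(\log n+q^d))$ |
| 5 | $O(\lvert J\rvert\,(\log n+q^d))$ |

Lemma 8 bounds the cost of Stage 1 and the sum over all blocks. ∎

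## 5. Results for Classes of Geometries

### 5.1 Closed Hypersurfaces

Let $\Gamma$ be an embedded hypersurface without boundary, possibly disconnected, and let $\sigma$ be a function on $\Gamma$. Fix $C_0\ge1$. Constants in this subsection may also depend on $C_0$. We call a finite family of patches $\Sigma_k\subset\Gamma$ *admissible* if it satisfies two conditions.

- Each patch intersects at most $C_0$ others, which are listed. Intersecting patches have sizes within a factor $C_0$.
- Each function $f_k(s)=\sigma(y_k(s))\sqrt{1+|\nabla g_k(s)|^2}$ extends holomorphically to $\Omega$ with a bound $B_k$, and can be evaluated at unit cost.

The *core* of $\Sigma_k$ is $y_k([-1/2,1/2]^{d-1})$.

**Lemma 10.** *An admissible family is non-crossing. For $\varepsilon\in(0,1/2)$, there are functions $\chi_k\ge0$ on $\Gamma$ whose sum is at most 1, and equals 1 on the cores, such that each $\mu_k=(\chi_k\circ y_k)f_k$ is a density. For some $p=O(\log(1/\varepsilon))$, one can compute $\tilde\mu_k$ with $A_k\le CB_k$ and $\delta_k\le C\varepsilon B_k$ in $O(p^{d+1})$ operations per patch.*

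*Proof.* The interior of a patch is open in $\Gamma$. So the set where two patches of the same direction have equal heights is both open and closed in the convex intersection of their open bases. This proves the first claim.

We use the standard cutoffs of Ehrenpreis and Hörmander [12]. Put $\nu=d+1+\lceil\log(1/\varepsilon)\rceil$. Convolve the indicator function of $[-3/4,3/4]$ with $\nu+1$ copies of the uniform probability density on a centered interval of length $1/(4\nu+4)$. Let $\Phi$ be the tensor product of $d-1$ copies of the result. Then $\Phi$ is $C^\nu$, takes values in $[0,1]$, equals 1 on $[-1/2,1/2]^{d-1}$, and is supported in $[-7/8,7/8]^{d-1}$. It satisfies
$$|\partial^\gamma\Phi|\le(8\nu+8)^{|\gamma|}\qquad(|\gamma|\le\nu).\tag{5}$$

Define $\phi_j(y_j(s))=\Phi(s)$, with $\phi_j=0$ on the rest of $\Gamma$. Set
$$\chi_k=\phi_k\prod_{j<k}(1-\phi_j),\qquad\text{so that}\qquad\sum_k\chi_k=1-\prod_k(1-\phi_k).$$

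Fix $s_0\in[-1,1]^{d-1}$. Near $s_0$, each function $\phi_j\circ y_k$ is either zero or of the form $\Phi\circ\psi$, where $\psi$ is a coordinate projection of $(y_k-c_j)/h_j$. The second case occurs for at most $C_0+1$ indices. In that case $\psi$ is holomorphic on $\Omega$, with derivative bounded by a constant.

Replace each $\Phi$ by its Taylor polynomial of degree $\nu$ at $\psi(s_0)$. By (5), we see that $\mu_k$ agrees to order $\nu$ at $s_0$ with a holomorphic function bounded by $B_ke^{C\nu}$ on the complex ball of radius $a$. Cauchy's estimate gives $|\partial_i^\nu\mu_k|\le B_k(C\nu)^\nu$ everywhere.

After integration by parts, the Fourier coefficients satisfy
$$|\hat\mu_k(\xi)|\le B_k\,(C_4\nu/|\xi|_\infty)^\nu\qquad(\xi\ne0).$$
Take $p=\lceil e^2C_4\nu\rceil$, and let $\tilde\mu_k$ interpolate $\mu_k$ on the equispaced grid of $(2p+1)^{d-1}$ points. Interpolation replaces each frequency with $|\xi|_\infty>p$ by a smaller one. Therefore
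$$\delta_k\le C\sum_{|\xi|_\infty>p}|\xi|_\infty|\hat\mu_k(\xi)|\le CB_k\,p^de^{-2\nu}\le C\varepsilon B_k .$$
This also gives $A_k\le CB_k$.

Each sample requires a bounded number of spline evaluations, each of cost $O(\nu^2)$. The discrete Fourier transform, taken one variable at a time, costs $O(p^d)$. ∎

**Theorem 11.** *Let $\Gamma\subset\mathbb R^d$ be a compact embedded hypersurface without boundary, covered by the cores of an admissible family of $N$ patches. Let $K$ be as in Section 3.1. In the model of Section 4.1, the potential (1) can be evaluated at any $M$ targets, with one-sided limits for targets on $\Gamma$, in*
$$O\big(n\log n\,(\log n+\log^{2d-1}(1/\varepsilon))\big)$$
*operations. The error at $x$ is at most $C\varepsilon\sum_kB_kw_k(x)$.*

*Proof.* The functions $\chi_k$ of Lemma 10 sum to 1 on $\Gamma$. So (1) is the sum of the potentials of the densities $\mu_k$. Apply Theorem 9. ∎

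For the Laplace single layer potential in $\mathbb R^3$, bounded overlap shows that the error is at most $C\varepsilon\max_kB_k\int_\Gamma|x-y|^{-1}dS(y)$.

As an example, $k$ concentric spheres with radii in $[1,2]$ and uniformly analytic densities need $O(k)$ patches, whatever their spacing. If they are equally spaced, refining them to the width of the gaps produces on the order of $k^3$ panels.

### 5.2 Planar Curves with Corners and Junctions

A *panel* is a curve $y(s)=c+h(s,g(s))$, $s\in[-1,1]$, possibly with the coordinates exchanged, together with a function $f$. We require $g$ and $f$ to be holomorphic within distance $a$ of $[-1,1]$, with $|g'|\le\Lambda$ and $|f|\le B$ there. As before, $g$ is real at real points, $g(0)=0$, and evaluations have unit cost. The potential of the panel is
$$h\int_{-1}^1K(x-y(s))f(s)\,ds ,$$
and $\varrho$ and $w$ are defined as for patches.

**Theorem 12.** *Let $d=2$, let $K$ be as in Section 3.1, and let $N$ panels have pairwise disjoint relative interiors. If $|\alpha|\le m-2$, let the $M$ targets be arbitrary. If $|\alpha|=m-1$, assume that each target is at distance at least $\varepsilon h_k$ from the endpoints of the $k$-th panel, for all $k$, and take one-sided limits on the panels. In the model of Section 4.1, the sum of the potentials can be evaluated at all targets in*
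$$O\big(n\log^2n\,\log^5(1/\varepsilon)\big)$$
*operations, with error at most $C\varepsilon\sum_kB_kw_k(x)$.*

*Proof.* We may assume that $\varepsilon$ is smaller than a fixed constant. Consider one panel, and let $j_*$ be the least integer with $(7/8)^{j_*}\le\varepsilon^2$. For $|j|\le j_*$, put
$$s_j=\operatorname{sign}(j)\big(1-(7/8)^{|j|}\big),\qquad l_j=\tfrac14(7/8)^{|j|}.$$
The part $|s-s_j|\le3l_j$ of the panel is a patch of size $hl_j$, with the same $a$ and $\Lambda$. On it, $1-|s|$ lies between $l_j$ and $7l_j$. These patches therefore form an admissible family in the open arc, with an absolute constant $C_0$. Their cores cover $|s|\le1-\varepsilon^2$.

Apply Lemma 10 with precision $\varepsilon^2$ to each panel separately. Patches from different panels are disjoint, so all $O(N\log(1/\varepsilon))$ patches together are non-crossing. Theorem 9, with precision $\varepsilon^2$, evaluates their potential within the stated cost.

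To bound the error, put $\gamma=1$ if $\beta=-1$, and $\gamma=1/2$ if $\beta\ge0$. These are the cases $|\alpha|=m-1$ and $|\alpha|\le m-2$. The definition of $\kappa$ gives
$$\kappa(r)\le C\kappa(\varrho)\,(\varrho/r)^\gamma\qquad(0<r\le C\varrho).\tag{6}$$
The $j$-th patch of a panel satisfies $l_j\varrho(x)/C\le\varrho_j(x)\le C\varrho(x)$. By (6), its weight is at most $Cw(x)$. The patches of one panel thus contribute an error of at most $Cj_*\varepsilon^2Bw(x)\le C\varepsilon Bw(x)$.

It remains to bound the omitted part $(1-\sum_j\chi_j)f$ of the density. It is supported where $|s|\ge1-\varepsilon^2$. Since $\varrho(x)\le C(h+|x-y(s)|)$, inequality (6) bounds its potential by
$$CBw(x)\int_{1-\varepsilon^2\le|s|\le1}\Big(1+\frac h{|x-y(s)|}\Big)^{\gamma}ds .$$
If $\gamma=1/2$, the inequality $|x-y(s)|\ge h|s-s(x)|$ shows that the integral is $O(\varepsilon)$. If $\gamma=1$, the hypothesis on the targets gives $|x-y(s)|\ge\varepsilon h/2$, and the integral is again $O(\varepsilon)$. ∎

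Adjacent panels may have unrelated sizes and densities. They may meet at any angle, including zero, and in any number.

The theorem also covers piecewise polynomial $f$. A polynomial of degree $p$ bounded by $B$ on $[-1,1]$ is bounded by $C^pB$ within distance $a$ of the interval, so it suffices to replace $\varepsilon$ by $C^{-p}\varepsilon$.

### 5.3 Crossings and Edges

Hopcroft's problem asks whether any of $n$ given points in the plane lies on any of $n$ given lines. It can be solved in $O(n^{4/3})$ operations [4]. To our knowledge no smaller exponent has been achieved, even for integer inputs bounded by a large power of $n$.

**Theorem 13.** *Let $n$ points and $n$ lines have integer coordinates and coefficients bounded by $U$ in absolute value. In $O(n)$ operations one can construct $n$ targets and a Laplace double layer potential, with constant densities $\pm1$, on either of the following geometries:*

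*(a) $2n$ straight segments in the plane, which may cross;*

*(b) $2n$ pairwise disjoint parallel squares in $\mathbb R^3$.*

*The values at the targets, to absolute error $1/10$, determine the number of lines through each point. The distance from any target to the endpoints of a segment, or to the edges of a square, is at least a constant times $U^{-2}$ times its diameter.*

*Proof.* For a line $\xi\cdot x+\xi_0=0$, define the half-planes
$$H_\pm=\{x:\xi\cdot x+\xi_0>\mp\tfrac12\}.$$
At an integer point, $1_{H_+}-1_{H_-}$ is the indicator function of the line. Each given point is at distance at least $1/(3U)$ from $\partial H_\pm$. It is also within $4U$ of the point $o$ of $\partial H_\pm$ nearest the origin. We attach density $\pm1$ to an object representing $H_\pm$.

(a) Take a segment of $\partial H_\pm$ centered at $o$, with half-length between $100nU$ and $200nU$. The double layer potential of unit density is the signed angle subtended by the segment, divided by $2\pi$. At each given point, the unsigned angle differs from $\pi$ by at most $1/(12n)$.

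With the appropriate orientation, the potential is therefore $1_{H_\pm}-1/2$, with error at most $1/(24\pi n)$. The constants $1/2$ cancel in pairs. So the total potential is within $0.03$ of the number of lines through the point.

(b) Take a square in the closure of $H_\pm$, with side length between $10U$ and $20U$, having one side on $\partial H_\pm$ centered at $o$. The open disk of radius $1/(3U)$ about a given point lies in the square if the point is in $H_\pm$. Otherwise it misses the square.

Lift the $2n$ squares to distinct heights $t\in(0,1/(100nU)]$, and leave the targets at height zero. The part of the plane at height $t$ outside the lifted disk subtends a solid angle of at most $2\pi\cdot3Ut$. Hence the solid angle $\Theta$ of a square satisfies
$$\Big|\frac{\Theta}{2\pi}-1_{H_\pm}\Big|\le\frac3{100n}.$$
The potential of unit density is $\Theta/(4\pi)$. So twice the total potential is within $0.06$ of the number of lines through the point.

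In both cases rounding recovers the count. The claim on distances follows from the construction. ∎

For these kernels $w_k\le1$. Suppose Theorem 12 extended to geometry (a), or had an analogue for geometry (b). Taking $\varepsilon=(nU)^{-C}$ would then solve Hopcroft's problem in $n\log^{O(1)}(nU)$ operations. This is a reduction, so the resulting lower bound is conditional on the hardness of that problem.

**Remark 14.** For straight segments there is a matching upper bound. The non-crossing hypothesis enters only in Stages 4 and 5. For straight panels, these stages compute, for each target, the sum of the coefficient vectors attached to the lines below it. By duality this is batched half-plane range searching. A block of size $b$ then requires $b^{4/3}\log^{O(1)}b$ operations and vector additions [15]. Summing over the blocks, Theorem 12 holds for arbitrary straight segments with cost $n^{4/3}\log^{O(1)}(n/\varepsilon)$.

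## 6. Conclusions and Future Work

For non-crossing analytic boundaries, closed in any dimension or with corners in the plane, the cost of evaluating a layer potential is near-linear in the number of targets and of patches that resolve the boundary and the density. No refinement to the width of the gaps is needed, and no bound on $M_C$ or on the depth of a tree.

These results have limits. They concern the evaluation of a given density, and a density obtained from an integral equation may itself need more patches near a narrow gap. On geometries where an FMM has linear cost, our bound is larger by logarithmic factors. The analysis is in exact arithmetic, and the algorithm has not been implemented. Since the polynomials $T^\pm$ are evaluated outside their source-free balls, rounding errors could be amplified by a factor exponential in $q$.

A floating point analysis and an implementation with practical constants are the natural next steps. It would also be of interest to treat oscillatory kernels, and to find conditions on the edges of a surface in $\mathbb R^3$ under which near-linear cost is still possible.
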